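# A short proof of Kuroiwa's optimality conditions for set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of Kuroiwa's first order conditions for set optimization, under his standing assumptions on the ordering cone, the values of the map and the base of the dual cone. One separation argument identifies his embedding space with a space of bounded functions. The necessary condition then follows from one inclusion. The sufficient condition, for a finite dimensional variable and a continuous derivative attained uniformly in the direction, follows from one inequality, which also gives linear growth. The tangent cone form of the necessary condition is proved for maps defined on the feasible set. For maps defined on the whole space it can fail under the original hypothesis, but holds under a local Lipschitz condition.

*Key words and phrases.* Set optimization, directional derivative, optimality condition, support function, scalarization.

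## 1. Introduction

In what follows, $E$ is a real locally convex space with origin $\theta$, and $K\subset E$ is a pointed closed convex cone with nonempty interior. For nonempty $A,B\subset E$, we write
$$A\le_K^l B\quad\text{if}\quad B\subset\operatorname{cl}(A+K).$$
Given a convex subset $X$ of a normed space $Z$ and a map $F$ whose values are nonempty subsets of $E$, the set optimization problem is
$$\text{(SP)}\qquad\text{Minimize }F(x)\quad\text{subject to }x\in X.$$

**Definition 1.1.** A point $x_0\in X$ is a *minimal solution* of (SP) if every $x\in X$ with $F(x)\le_K^lF(x_0)$ also satisfies $F(x_0)\le_K^lF(x)$. It is a *local minimal solution* if this holds for all $x\in X$ near $x_0$.

Kuroiwa [8] differentiated $F$ in an ordered normed space constructed by Kuroiwa and Nuriya [9], in the manner of Rådström [10]. His main results are a necessary condition and a sufficient condition for local optimality [8, Theorems 4.4 and 4.5]. Their proofs take from [9] a dual description of the order, a cancellation law and the closedness of the order cone. They add a lemma on interior points and, for sufficiency, an argument by contradiction with subsequences of directions.

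Our purpose is to prove both theorems directly. Once the embedded sets are viewed as functions, cancellation is subtraction of real numbers, and the order is tested by the supremum $p$ of a function. The sufficient condition reduces to the fact that $p$ is 1-Lipschitz. The lemma on interior points reduces to a translation by an interior point of $K$. Apart from elementary topology, we use only the separation of a point from a closed convex set.

The tools are classical. Representing convex sets by support functions is due to Hörmander [6], and Jahn [7] used this representation in set optimization. The functional $p$ is a special case of that of Gerth and Weidner [2]. Ginchev, Guerraggio and Rocca [3] used scalarization and directional derivatives to detect isolated minimizers, which satisfy a growth condition of the kind obtained below. The closest later work we know is that of Ha [4, 5], who obtains necessary and sufficient conditions from a Hausdorff-type distance and a different derivative, and that of Bouza, Quintana, Tammer and Tuan [1], who scalarize to obtain Fermat rules. These works take $E$ to be normed. The limit step in our proof of the necessary condition is Kuroiwa's.

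Sections 2 and 3 give the assumptions and definitions, and Section 4 proves the two theorems. One clause needs care. In [8] the map is defined on $X$, and in that setting we prove the tangent cone clause of the necessary condition without its additional hypothesis. That hypothesis, however, refers to values of $F$ on all of $Z$. If $F$ is taken to be defined on $Z$, the clause is false, and we give a counterexample and a correction. Section 5, which the main proofs do not use, derives the global conditions of [8] for convex and pseudoconvex maps without assuming that $E$ is normable.

## 2. Preliminaries: the embedding by support functions

Let $K^+$ be the cone of those $y^*\in E^*$ that are nonnegative on $K$. Let $\mathcal G$ be the family of nonempty sets $A\subset E$ such that $A+K$ is convex and every $y^*\in K^+$ is bounded below on $A$. This family contains the singletons and is closed under sums and nonnegative multiples.

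Fix a w\*-closed convex set $W\subset K^+\setminus\{0\}$ with $\mathbb R_+W=K^+$, and put
$$h_A(y^*)=\inf_{a\in A}\langle y^*,a\rangle\qquad(A\in\mathcal G,\ y^*\in W).$$
We assume that each $h_A$ is bounded on $W$. This is the standing assumption $\mathcal V=\mathcal V(W)$ of [8]. Clearly $h_{A+B}=h_A+h_B$, and $h_{\lambda A}=\lambda h_A$ for $\lambda\ge0$.

The next fact is standard; it is Lemma 2.1 of [8].

**Lemma 2.1.** *For $A,B\in\mathcal G$, we have $A\le_K^lB$ if and only if $h_A\le h_B$ on $W$.*

*Proof.* Each $y^*\in W$ has the same infimum on $A$ as on $\operatorname{cl}(A+K)$, which proves "only if". If some $b\in B$ lies outside the closed convex set $\operatorname{cl}(A+K)$, separation gives $y^*\ne0$ with $\langle y^*,b\rangle<\inf\langle y^*,A+K\rangle$. Being bounded below on a translate of $K$, the functional $y^*$ belongs to $K^+$. After rescaling it belongs to $W$, and $h_B(y^*)<h_A(y^*)$. $\square$

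The space $\mathcal V$ of [8, 9] consists of classes $[A,B]$ of pairs in $\mathcal G^2$, where $(A,B)$ and $(C,D)$ are identified when $\operatorname{cl}(A+D+K)=\operatorname{cl}(B+C+K)$. By Lemma 2.1, this says exactly that $h_A-h_B=h_C-h_D$. We may therefore set
$$[A,B]=h_A-h_B.$$
Then $\mathcal V$ is a linear space of bounded functions on $W$. The operations of [8] are the pointwise ones, and its norm $|\cdot|$ is the supremum norm. Its order cone
$$\mu(K)=\{[A,B]\mid B\le_K^lA\}$$
consists of the nonnegative functions in $\mathcal V$. We write $\operatorname{Int}$ for the interior in $\mathcal V$.

For $v\in\mathcal V$, put $p(v)=\sup_{y^*\in W}v(y^*)$. Then $p$ is positively homogeneous, and
$$|p(v)-p(w)|\le|v-w|,\tag{2.1}$$
$$p([A,B])\le0\iff[A,B]\in-\mu(K)\iff A\le_K^lB.\tag{2.2}$$

## 3. Directional derivatives of set-valued maps

From now on $F:\Omega\to\mathcal G$, where $X\subset\Omega\subset Z$. The standing assumption of [8] is $\Omega=X$. A larger domain lets us also treat the case $\Omega=Z$.

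For $x_0\in X$, $d\in Z$ and $\lambda>0$ with $x_0+\lambda d\in\Omega$, put
$$q_\lambda(d)=\frac1\lambda[F(x_0+\lambda d),F(x_0)].$$

**Definition 3.1** ([8]). The set $CF(x_0,d)$ consists of all limits in $\mathcal V$ of sequences $q_{\lambda_k}(d)$, where $\lambda_k\downarrow0$ and $x_0+\lambda_kd\in\Omega$. When it has exactly one element, that element is denoted by $DF(x_0,d)$.

The cone of feasible directions and the tangent cone are
$$R_X(x_0)=\bigcup_{\lambda>0}\frac{X-x_0}{\lambda},\qquad T_X(x_0)=\operatorname{cl}R_X(x_0).$$
Since $X$ is convex, the sets $(X-x_0)/\lambda$ increase as $\lambda$ decreases.

## 4. Optimality conditions

Write $A<_K^lB$ if $B+V\subset A+K$ for some neighborhood $V$ of $\theta$. A point $x_0\in X$ is a *weak minimal solution* of (SP) if no $x\in X$ satisfies $F(x)<_K^lF(x_0)$. It is a *local weak minimal solution* if no $x\in X$ near $x_0$ does.

**Lemma 4.1.** *If $[A,B]\in-\operatorname{Int}\mu(K)$, then $A<_K^lB$.*

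*Proof.* Take $e\in\operatorname{int}K$. For some small $\varepsilon>0$, the element $[A+\varepsilon e,B]=[A,B]+\varepsilon[\{e\},\{\theta\}]$ lies in $-\mu(K)$. Thus $B-\varepsilon e\subset\operatorname{cl}(A+K)$. Adding an open set to a set or to its closure gives the same result, so
$$B+(\operatorname{int}K-\varepsilon e)\subset\operatorname{cl}(A+K)+\operatorname{int}K=A+K+\operatorname{int}K\subset A+K.$$
The set $\operatorname{int}K-\varepsilon e$ is a neighborhood of $\theta$. $\square$

The necessary condition follows. For $\Omega=X$ it contains both assertions of [8, Theorem 4.4].

**Theorem 4.2.** *Let $x_0$ be a local weak minimal solution of (SP). Then*
$$CF(x_0,d)\cap(-\operatorname{Int}\mu(K))=\emptyset\tag{4.1}$$
*for every $d\in R_X(x_0)$, in particular for $d=x-x_0$ with $x\in X$. If $\Omega=X$, then (4.1) holds for every $d\in Z$, in particular on $T_X(x_0)$.*

*Proof.* Suppose that $\lambda_k\downarrow0$ and $q_{\lambda_k}(d)\to v\in-\operatorname{Int}\mu(K)$. In either case, $x_k=x_0+\lambda_kd$ belongs to $X$ for large $k$. The set $-\operatorname{Int}\mu(K)$ is open and invariant under positive multiples, so it contains $\lambda_kq_{\lambda_k}(d)=[F(x_k),F(x_0)]$ for large $k$. Lemma 4.1 gives $F(x_k)<_K^lF(x_0)$, which is impossible because $x_k\to x_0$. $\square$

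The sufficient condition contains [8, Theorem 4.5]. Its hypotheses are needed only for unit tangent directions, and its conclusion is quantitative.

**Theorem 4.3.** *Let $Z$ be finite dimensional, let $x_0\in X$, and put $S=\{d\in T_X(x_0)\mid\|d\|=1\}$. Suppose that $DF(x_0,\cdot)$ exists and is continuous on $S$, and that $q_\lambda(d)\to DF(x_0,d)$ as $\lambda\downarrow0$, uniformly over the $d\in S$ for which $q_\lambda(d)$ is defined. If*
$$DF(x_0,d)\notin-\mu(K)\qquad\text{for all }d\in S,$$
*then there are $c,\delta>0$ such that*
$$p([F(x),F(x_0)])\ge c\|x-x_0\|\qquad(x\in X,\ \|x-x_0\|<\delta).\tag{4.2}$$
*In particular, $x_0$ is a local minimal solution of (SP).*

*Proof.* By (2.1) and (2.2), the function $p(DF(x_0,\cdot))$ is continuous and positive on the compact set $S$. Hence it is at least $2c$ for some $c>0$. Choose $\delta>0$ so that $|q_\lambda(d)-DF(x_0,d)|\le c$ whenever $d\in S$, $0<\lambda<\delta$ and $x_0+\lambda d\in\Omega$.

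If $x\in X$ and $0<\lambda=\|x-x_0\|<\delta$, then $d=(x-x_0)/\lambda\in S$, and (2.1) gives
$$p([F(x),F(x_0)])=\lambda\,p(q_\lambda(d))\ge\lambda\bigl(p(DF(x_0,d))-c\bigr)\ge c\lambda>0.$$
This proves (4.2). By (2.2), no such $x$ satisfies $F(x)\le_K^lF(x_0)$. $\square$

This completes the proof of the two main theorems. We now consider tangent directions when $F$ is also defined outside $X$. The additional hypothesis in [8, Theorem 4.4] is the following.

**(H)** If $x\in Z$ and $V\subset F(x)+K$ is open, then $V\subset F(y)+K$ for all $y$ near $x$.

When $\Omega=Z$, this does not imply (4.1) on $T_X(x_0)$.

**Example 4.4.** Let $E=\mathbb R$, $K=\mathbb R_+$ and $W=\{1\}$, so that $\mathcal V=\mathbb R$ and $\mu(K)=\mathbb R_+$. Let
$$\Omega=Z=\mathbb R^2,\qquad X=\{(s,t)\mid t\ge s^2\},\qquad x_0=(0,0).$$
Choose pairwise disjoint open discs $U_k$, centered at $(2^{-k},0)$ and disjoint from $X$. Put $g=-2^{-k}$ on $U_k$ and $g=0$ elsewhere, and let $F(x)=\{g(x)\}$.

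Every point is a local maximizer of $g$, so (H) holds. Since $F$ is constant on $X$, the point $x_0$ is a weak minimal solution. The direction $d=(1,0)$ is tangent, being the limit of $(\lambda,\lambda^2)/\lambda$ as $\lambda\downarrow0$. But $q_{2^{-k}}(d)=-1$ for every $k$, so (4.1) fails.

In this setting, the argument in [8] produces a point with a strictly better value, but that point need not lie in $X$. A Lipschitz condition removes the difficulty.

**Proposition 4.5.** *Let $x_0$ be a local weak minimal solution of (SP). Suppose that, for some $L$, we have $|[F(x),F(y)]|\le L\|x-y\|$ for all $x,y\in\Omega$ near $x_0$. Then (4.1) holds for every $d\in T_X(x_0)$.*

*Proof.* Suppose that $\lambda_k\downarrow0$ and $q_{\lambda_k}(d)\to v\in-\operatorname{Int}\mu(K)$. The sets $(X-x_0)/\lambda_k$ increase, and their union is dense in $T_X(x_0)$. We can therefore choose $d_k\to d$ with $x_k=x_0+\lambda_kd_k\in X$. For large $k$,
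$$|q_{\lambda_k}(d_k)-q_{\lambda_k}(d)|\le L\|d_k-d\|,$$
so $q_{\lambda_k}(d_k)\to v$. As in Theorem 4.2, we get $F(x_k)<_K^lF(x_0)$ for large $k$, a contradiction. $\square$

## 5. Convex and pseudoconvex maps and global solutions

The converse of Lemma 4.1 is proved in [8] for normable $E$. That restriction is unnecessary.

**Lemma 5.1.** *For $A,B\in\mathcal G$,*
$$A<_K^lB\iff p([A,B])<0\iff[A,B]\in-\operatorname{Int}\mu(K).$$

*Proof.* Separating $0$ from $W$ in the w\*-topology gives $z\in E$ with $\langle y^*,z\rangle\ge1$ for all $y^*\in W$. If $A<_K^lB$, then $B-\varepsilon z\subset A+K$ for some $\varepsilon>0$. Hence $h_A\le h_B-\varepsilon$, and $p([A,B])<0$. Next, the set $\{p<0\}$ is open and contained in $-\mu(K)$, so it lies in $-\operatorname{Int}\mu(K)$. Lemma 4.1 gives the remaining implication. $\square$

Following [8], call $F$ *$\mathcal V$-convex* if
$$F((1-\lambda)x+\lambda y)\le_K^l(1-\lambda)F(x)+\lambda F(y)\qquad(x,y\in X,\ 0<\lambda<1).$$
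By Lemma 2.1, this means that each function $x\mapsto h_{F(x)}(y^*)$ is convex on $X$. Subtracting $h_{F(x_0)}(y^*)$ and taking suprema over $W$, we obtain
$$p(q_\lambda(x-x_0))\le p([F(x),F(x_0)])\qquad(x\in X,\ 0<\lambda\le1).\tag{5.1}$$

**Corollary 5.2.** *If $F$ is $\mathcal V$-convex and the hypotheses of Theorem 4.3 hold, then the inequality in (4.2) holds for all $x\in X$, and $x_0$ is a minimal solution of (SP).*

*Proof.* For small $\lambda$, the left side of (5.1) is at least $c\|x-x_0\|$ by (4.2). Now apply (2.2). $\square$

Again following [8], call $F$ *$\mathcal V$-pseudoconvex* if, for all $x,y\in X$, the set $CF(x,y-x)$ is nonempty, and it meets $-\operatorname{Int}\mu(K)$ whenever $[F(y),F(x)]\in-\operatorname{Int}\mu(K)$. The last result contains [8, Theorems 5.4 and 5.6].

**Theorem 5.3.** *Let $x_0\in X$. Suppose that $F$ is $\mathcal V$-pseudoconvex, or that $F$ is $\mathcal V$-convex and $CF(x_0,x-x_0)\ne\emptyset$ for all $x\in X$. Then the following are equivalent:*

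1. *$x_0$ is a weak minimal solution of (SP);*
2. *$x_0$ is a local weak minimal solution of (SP);*
3. *(4.1) holds for $d=x-x_0$, for every $x\in X$.*

*Proof.* Clearly (1) implies (2), and (2) implies (3) by Theorem 4.2. Suppose that (1) fails, say $F(x)<_K^lF(x_0)$ with $x\in X$. By Lemma 5.1, $[F(x),F(x_0)]\in-\operatorname{Int}\mu(K)$. In the pseudoconvex case, (3) then fails by definition. In the convex case, take $v\in CF(x_0,x-x_0)$. By (5.1), (2.1) and Lemma 5.1,
$$p(v)\le p([F(x),F(x_0)])<0.$$
Thus $v\in-\operatorname{Int}\mu(K)$, and again (3) fails. $\square$
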